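# Violation probabilities in multistage robust linear programs: A single min-max approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the bound of Dabbene, Maggioni and Pflug on the stage-$t$ violation probability of a multistage robust linear program, whose scenario tree is built from independent samples. As a function of the sample at one stage, the value of the whole tree is the value of one convex min-max problem. The violation probability of such a problem is bounded by Helly's theorem, symmetry and Fatou's lemma. No theorem of scenario optimization is used, and feasibility, boundedness and uniqueness of solutions are not assumed. The proof also yields a sharper bound.

**Keywords:** multistage robust optimization · constraint sampling · scenario tree · violation probability

## 1 Introduction

A robust program can be approximated by keeping finitely many randomly drawn values of the uncertain parameter. Following Calafiore and Campi (2005), the approximation is judged by the probability that one more draw invalidates its result. Dabbene, Maggioni and Pflug (2019) carried this idea over to scenario trees. Their main theorem states that the probability $V_t$ that one more draw at stage $t$ raises the optimal value satisfies

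$$\mathbb P\{V_t>\epsilon\}\le \bar N_{t-1}\,B\big(N_t,\epsilon/\bar N_{t-1},n_t+1\big). \tag{1}$$

Here $N_t$, $\bar N_{t-1}$ and $n_t$ are the sample size, the number of nodes and the dimension of the decision at stage $t$, and $B$ is a binomial tail. A journal account of the approach is Maggioni, Dabbene and Pflug (2025). Our comments refer to the 2019 version.

The original argument applies the theorem of Campi and Garatti (2008) and Calafiore (2010) at every node. It then adds the nodewise violation probabilities and controls the sum by a variant of an inequality of Frank, Nelsen and Schweizer (1987). Most of the work lies in the first of these results. Campi and Garatti solve a moment problem for fully supported programs, extend the result by means of "ball solutions", and treat degenerate programs by perturbing them and following their solutions to the limit. Calafiore (2026a) gives the moment argument in abstract form, for decisions determined by a unique minimal subsample. Calafiore (2026b) removes this uniqueness for problems of LP type, at the price of one more binomial term.

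There is also an obstacle to working node by node. The problem at a node depends on the decision at its parent, which is computed from the same sample. Section 6 shows that the nodewise estimate can fail for this reason.

Our proof rests on two observations.

- *A whole stage is one min-max problem.* Nodewise violation probabilities and sums of dependent variables therefore never appear, and (1) follows by the pigeonhole principle.
- *A violation is a strict inequality between two optimal values.* Tail bounds for $V_t$ therefore survive every approximation under which the values converge. One limit argument disposes of degeneracy, non-uniqueness, infeasibility and unboundedness, without following any solutions.

What remains is a strictly convex problem without ties (Lemma 1). This case is known: it is essentially contained in the Dirichlet law of Carè, Garatti and Campi (2015) for the risks of the ordered empirical costs. We prove it in full by the moment method of Campi and Garatti, in the exchangeability form used by Calafiore (2026a). The use of Helly's theorem comes from Calafiore and Campi (2005), and breaking ties by random perturbation comes from Campi and Garatti (2008). Counting only the variables on which the sampled constraints act is the idea behind the support rank of Schildbach, Fagiano and Morari (2013). Later decisions are removed from the count in Maggioni et al. (2016).

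Section 2 sets up the problem, and Sections 3 to 5 contain the whole proof. Section 6 presents the example, and conclusions follow.

## 2 Multistage robust linear programs on sampled trees

For $s=1,\dots,H$, let $\hat\Xi_s$ be a sample of $N_s\ge1$ draws from a probability measure $P_s$ on $\Xi_s$. All draws are independent. The tree $\hat{\mathcal T}$ has its root at stage 1, and each node at stage $s\le H$ has one successor for each draw in $\hat\Xi_s$. Stage $t$ thus has $\bar N_{t-1}=\prod_{s<t}N_s$ nodes.

A *policy* assigns a nonnegative vector in $\mathbb R^{n_s}$ to each node at stage $s=1,\dots,H+1$, so that along every path $(\xi_1,\dots,\xi_H)$ from the root to a leaf

$$Ax_1=h_1,\qquad T_s(\xi_s)x_s+W_{s+1}(\xi_s)x_{s+1}=h_{s+1}(\xi_s),\quad s=1,\dots,H.$$

The value of the tree is

$$v(\hat{\mathcal T})=\inf_{\text{policies}}\ \max_{\text{paths}}\Big[c_1^\top x_1+\sum_{s=1}^H c_{s+1}(\xi_s)^\top x_{s+1}\Big]\in[-\infty,+\infty],$$

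with $\inf\emptyset=+\infty$. This equals the usual nested min-max value, because disjoint subtrees can be optimized separately.

Let $\hat{\mathcal T}_{t,\xi}$ be the tree obtained by adding $\xi$ to $\hat\Xi_t$. The *violation probability at stage $t$* is the random variable

$$V_t=P_t\{\xi:\ v(\hat{\mathcal T}_{t,\xi})>v(\hat{\mathcal T})\}.$$

We write

$$B(N,\epsilon,d)=\sum_{j=0}^{d-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}. \tag{2}$$

This is the probability that fewer than $d$ of $N$ independent uniform points in $[0,1]$ fall in a given interval of length $\epsilon$.

**Remark 1.** For $d\le N$, (2) is the tail of the $\mathrm{Beta}(d,N-d+1)$ law. In Dabbene, Maggioni and Pflug (2019) the sum runs up to $j=d$, so (1) with our $B$ implies (1) with theirs. The integral also displayed there for $B$ lacks a factor $\binom Nd$ and cannot be meant literally. It never exceeds $\binom Nd^{-1}$, whereas $\mathbb P\{V_1>\epsilon\}=(1-\epsilon)^N$ when the value is the largest of $N$ uniform draws.

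The problem data are assumed to be Borel functions of the $\xi_s$. In Section 3 measurability is taken for granted. It holds in our application, where all costs, minimizers and optimal values that occur are semialgebraic in the data.

## 3 Bounding the violation probability of a min-max problem

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent with law $P$ on $\Xi$, and let $S_N=\{\xi^{(1)},\dots,\xi^{(N)}\}$. For any function $v$ from the finite nonempty subsets of $\Xi$ to $[-\infty,+\infty]$, put

$$V=P\{\xi:\ v(S_N\cup\{\xi\})>v(S_N)\}.$$

We consider functions of the form

$$v(S)=\inf_{y\in Y}\max_{\xi\in S}f(y,\xi),\qquad Y\subseteq\mathbb R^n, \tag{3}$$

and prove in two steps that, for $\epsilon\in(0,1)$,

$$\mathbb P\{V>\epsilon\}\le B(N,\epsilon,n+1). \tag{4}$$

**Lemma 1.** *Let $Y$ be a closed ball. Suppose that each $f(\cdot,\xi)$ is finite, continuous and strictly convex, and that for each fixed $y$ the law of $f(y,\xi)$ has no atoms. Then (4) holds.*

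*Proof.* Put $d=n+1$. We may assume $N\ge d$, since otherwise the bound is 1. Write $f_i=f(\cdot,\xi^{(i)})$ and $[M]=\{1,\dots,M\}$. For a finite nonempty index set $J$, let $y_J$ be the unique minimizer of $\max_{j\in J}f_j$ on $Y$. Say that $J\subseteq[M]$ *leads* $[M]$ if $|J|=d$ and

$$f_i(y_J)<\min_{j\in J}f_j(y_J)\qquad\text{for all } i\in[M]\setminus J.$$

We claim that for $M\ge d$, almost surely exactly one set leads $[M]$. Put $y^*=y_{[M]}$ and $v^*=\max_{i\le M}f_i(y^*)$.

If $J$ leads, then $\max_{i\le M}f_i\ge\max_{j\in J}f_j$ with equality at $y_J$, so $y_J=y^*$. Thus $J$ indexes the $d$ strictly largest of the numbers $f_i(y^*)$. This proves uniqueness.

For existence, consider the convex sets $\{y\in Y:f_i(y)<v^*\}$ for those $i\le M$ with $f_i(y^*)=v^*$. They have no common point, since a small step from $y^*$ towards such a point would lower the maximum. By Helly's theorem, a subfamily with index set $I$, $|I|\le d$, has no common point. Hence $y_J=y^*$ whenever $I\subseteq J\subseteq[M]$.

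For any *fixed* $I$, given the draws indexed by $I$, the numbers $f_i(y_I)$ with $i\notin I$ are independent and atomless. Almost surely they differ from each other and from $\max_{j\in I}f_j(y_I)$. There are finitely many sets $I$, so this also holds for the one just found. The numbers $f_i(y^*)$, $i\in[M]\setminus I$, are therefore distinct and below $v^*$. Adding to $I$ the indices of the $d-|I|$ largest of them gives a leading set. The claim is proved.

Now let $J$ lead $[N]$, and put

$$R=P\Big\{\xi:\ f(y_J,\xi)\ge\min_{j\in J}f_j(y_J)\Big\}.$$

A point $\xi$ outside this set does not raise the maximum at $y_J=y_{[N]}$, so $V\le R$. Given the first $N$ draws, $(1-R)^m$ is the probability that $J$ also leads $[N+m]$. This happens exactly when the leading set of $[N+m]$ lies in $[N]$, because that set then leads $[N]$ too. By symmetry,

$$\mathbb E(1-R)^m=\binom Nd\Big/\binom{N+m}d,\qquad m=0,1,2,\dots$$

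Let $U$ be the $d$-th smallest of $N$ independent uniform points in $[0,1]$. Then $\mathbb E(1-U)^m$ is the probability that the $d$ smallest of $N+m$ such points are among the first $N$, which is the same ratio. Moments determine a law on $[0,1]$, so $R$ has the law of $U$. Hence $\mathbb P\{V>\epsilon\}\le\mathbb P\{U>\epsilon\}=B(N,\epsilon,d)$. ∎

**Lemma 2.** *Let $Y=\mathbb R^n$, and suppose that each $f(\cdot,\xi):\mathbb R^n\to[-\infty,+\infty]$ has a closed convex epigraph. Then (4) holds.*

*Proof.* First, (4) passes to pointwise limits. Suppose that $v_k(S)\to v(S)$ in $[-\infty,+\infty]$ for every $S$, and let $V^{(k)}$ be the violation probability of $v_k$. A strict inequality $v(S\cup\{\xi\})>v(S)$ then holds for $v_k$ as well, once $k$ is large. Two applications of Fatou's lemma give

$$V\le\liminf_k V^{(k)},\qquad \mathbb P\{V>\epsilon\}\le\liminf_k\mathbb P\{V^{(k)}>\epsilon\}.$$

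It remains to approximate $v$. Attach to each draw an independent uniform label $u\in[0,1]$, which $v$ ignores. For integers $k\ge r\ge1$, let $g_{r,k}(\cdot,\xi)$ be the supremum of those affine minorants of $\max\{f(\cdot,\xi),-r\}$ whose coefficients all lie in $[-k,k]$. The constant $-r$ is one of them, and $g_{r,k}(\cdot,\xi)$ is finite, convex and continuous. So Lemma 1 gives (4) for

$$v_{r,k}(S)=\min_{\|y\|\le r}\ \max_{(\xi,u)\in S}\Big[g_{r,k}(y,\xi)+\frac{\|y\|^2+u}{k}\Big].$$

A closed convex function that is bounded below is the supremum of its affine minorants. Hence $g_{r,k}$ increases to $\max\{f,-r\}$ as $k\to\infty$. The minima of an increasing sequence of continuous functions on a compact set converge to the infimum of its limit, since nested nonempty compact level sets have a common point. Therefore

$$\lim_{r\to\infty}\lim_{k\to\infty}v_{r,k}(S)=\lim_{r\to\infty}\max\Big\{-r,\ \inf_{\|y\|\le r}\max_{(\xi,u)\in S}f(y,\xi)\Big\}=v(S),$$

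and (4) passes through both limits. ∎

## 4 The min-max structure of a stage

Fix $t$ and the samples of all other stages, and put $K=\bar N_{t-1}$. Write $v(S)$ for the value of the tree whose sample at stage $t$ is $S$. Repeated draws do not affect this value.

**Lemma 3.** *The function $v$ has the form (3) with $Y=\mathbb R^n$ and $n=K(n_t+1)-1$, where each $f(\cdot,\xi)$ has a closed convex epigraph.*

*Proof.* Let $x_{t,j}$ be the decision at the $j$-th node of stage $t$, and let $a_j$ be the cost accumulated up to and including that node. Let $Q(x,\xi)$ be the optimal worst-case cost of stages $t+1,\dots,H+1$, given $x_t=x$ and $\xi_t=\xi$. The function $Q$ does not depend on $S$, and

$$v(S)=\inf\ \max_{\xi\in S}\ \max_{j\le K}\big[a_j+Q(x_{t,j},\xi)\big], \tag{5}$$

where the infimum runs over the feasible decisions of stages $1,\dots,t$. Put $\delta_j=a_j-a_1$, so that $\delta_1=0$, and

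$$y=(x_{t,1},\dots,x_{t,K},\delta_2,\dots,\delta_K)\in\mathbb R^{K(n_t+1)-1}.$$

Once $y$ is prescribed, it only remains to make $a_1$ small, whatever $S$ is. Let $\alpha(y)$ be the infimum of $a_1$ over the feasible decisions that produce $y$. Then (5) becomes (3) with

$$f(y,\xi)=\alpha(y)+\max_{j\le K}\big[\delta_j+Q(x_{t,j},\xi)\big],$$

where a sum is $+\infty$ if either term is.

Finally, $f(y,\xi)$ is the value of a linear program, namely the tree problem for $S=\{\xi\}$ with $y$ prescribed. Finite values of linear programs are attained. So for real $\gamma$, we have $f(y,\xi)\le\gamma$ exactly when some policy produces $y$ and costs at most $\gamma$ on every path. The epigraph of $f(\cdot,\xi)$ is thus a projection of a polyhedron, and hence a polyhedron. ∎

## 5 The bound at stage $t$

**Theorem.** *Consider a multistage robust linear program on a tree built from independent samples, as in Section 2. For every $t\in\{1,\dots,H\}$ and $\epsilon\in(0,1)$,*

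$$\mathbb P\{V_t>\epsilon\}\ \le\ B\big(N_t,\epsilon,\bar N_{t-1}(n_t+1)\big)\ \le\ \bar N_{t-1}\,B\big(N_t,\epsilon/\bar N_{t-1},n_t+1\big). \tag{6}$$

*Proof.* Conditionally on the samples of the other stages, the first inequality follows from Lemmas 3 and 2. Taking expectations removes the conditioning.

For the second, draw $N_t$ independent uniform points in $[0,1]$ and cut $[0,\epsilon]$ into $K=\bar N_{t-1}$ equal intervals. If $[0,\epsilon]$ receives fewer than $K(n_t+1)$ points, then one of the $K$ intervals receives fewer than $n_t+1$. For each interval this has probability $B(N_t,\epsilon/K,n_t+1)$. ∎

**Remark 2 (sample sizes).** Markov's inequality for $e^{-X}$, with $X$ binomial, gives the standard estimate $B(N,\epsilon,d)\le\exp\big(d-1-(1-e^{-1})N\epsilon\big)$. By the first bound in (6), $\mathbb P\{V_t>\epsilon\}\le\beta$ holds as soon as

$$N_t\ge\frac{e}{(e-1)\epsilon}\Big(Kn_t+K-1+\ln\frac1\beta\Big).$$

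The same estimate applied to (1) gives $Kn_t+K\ln(K/\beta)$ in the parentheses.

**Remark 3 (convex programs).** Linearity is used only in Lemma 3. Suppose instead that the decisions lie in compact convex sets and that the stage costs are lower semicontinuous and jointly convex in $(x_{s-1},x_s)$, with values in $(-\infty,+\infty]$. Let $a_j$ be an additional real variable, constrained to be at least the accumulated cost. Then (5) still holds. The functions $\alpha$ and $Q(\cdot,\xi)$ are convex, lower semicontinuous and never $-\infty$, because partial minimization over compact convex sets preserves these properties. Hence Lemma 3 and, granted measurability, (6) remain valid.

## 6 An example: The violation probability at a single node

This section is not needed for the Theorem. It shows that the estimate $B(N_t,\epsilon,n_t+1)$ need not hold at an individual node.

Let $H=2$ and $n_2=2$. For $i=1,\dots,m$, let $e_i(k)\in\{0,1\}$ be the coefficient of $2^i$ in the binary expansion of $k$. Let $\varphi_i$ interpolate $k^2+e_i(k)$ linearly between the integers $k=0,\dots,2^{m+1}$. Its second differences are nonnegative, so it is convex. The stages are as follows.

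- The root chooses $b_0\ge0$ and $b_1,\dots,b_m\in[0,1]$ at cost $b_0-L\sum_{j\ge1}b_j$. There are no other costs.
- The parameter $\xi_1$ selects a node type $j\in\{0,\dots,m\}$. Type 0 has probability $1/2$, and the other types are equally likely. Type 0 forces $x_2=(\sum_{j\ge1}2^jb_j,\ b_0)$, and type $j\ge1$ forces $x_2=(2^j,\ 4^j+1-b_j)$.
- The parameter $\xi_2$ selects $i\in\{1,\dots,m\}$ uniformly. The last stage requires $x_2$ to lie in the epigraph of $\varphi_i$.

Suppose that all types occur, which has probability tending to 1 as $N_1\to\infty$. A node of type $j\ge1$ forces $b_j=0$ if index $j$ was sampled at stage 2, and imposes nothing otherwise. For large $L$, the unique optimum has $b_j=1$ for every unsampled $j$. At a node of type 0 it has $x_2=(k,k^2)$, where $k$ is the sum of $2^j$ over the unsampled $j$.

Every unsampled $i$ has $\varphi_i(k)=k^2+1$. It therefore cuts off the optimum and raises the value, even if it is attached to this one node only. The violation probability at the node is thus at least $1-N_2/m$.

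Take $m>2N_2$ and $N_1$ large. At any given node, the violation probability then exceeds $1/2$ with probability at least $1/4$. In contrast, $B(N_2,1/2,3)$ tends to 0 as $N_2\to\infty$, with or without the extra term of Remark 1.

## 7 Conclusions

- With the other samples fixed, a sampled multistage robust linear program is one convex min-max problem in $\bar N_{t-1}(n_t+1)-1$ variables.
- Since violations are defined through optimal values, it suffices to treat strictly convex problems without ties.
- These two facts give the bound of Dabbene, Maggioni and Pflug, and the sharper first bound in (6), without any nodewise estimate.
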